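# A SHORT CONVERGENCE PROOF FOR A SELF-ADAPTIVE PROJECTION ALGORITHM FOR VARIATIONAL INEQUALITIES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

*We give a short, self-contained proof of the strong convergence theorem of Yu, Chen and Zhu for a generalized variational inequality coupled with a Lipschitz pseudomonotone one, under their weak closedness condition (P). The proof rests on one descent inequality. It needs no preliminary bound on the iterates, no lemma on real sequences and no maximal monotone operator, and it allows weaker conditions on the parameters. We state two hypotheses that the original proof uses but its statement omits: the contraction constant is smaller than the strong monotonicity constant, and the pseudomonotone operator, as a map on the whole space, is continuous at the feasible points. Examples show that the theorem is false if either is left out.*

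**Keywords:** pseudomonotone variational inequality, generalized variational inequality, viscosity method, line search, strong convergence.

**MSC2020:** 47J20, 47J25, 65K15.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. The variational inequality for an operator $\psi$, which goes back to Stampacchia [13], asks for $w\in C$ with

$$\langle\psi(w),x-w\rangle\ge0,\quad\forall x\in C.\tag{1}$$

We write $\mathrm{Sol}(C,\psi)$ for its set of solutions. Standard ways to solve (1) include the extragradient method [6] and the projection and contraction methods [4, 12]. Vuong [14] proved weak convergence of the former for Lipschitz pseudomonotone operators that are sequentially weakly continuous. Strong convergence is commonly obtained by adding a viscosity term [8].

Given $\phi:C\to H$ and $\varphi:C\to C$, Noor's generalized variational inequality [9] asks for $q\in C$ with

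$$\langle\phi(q),\varphi(x)-\varphi(q)\rangle\ge0,\quad\forall x\in C.\tag{2}$$

Denote its set of solutions by $\mathrm{Sol}(C,\phi,\varphi)$. Yu, Chen and Zhu [17] proposed a viscosity algorithm with a line search for finding a point of

$$\Gamma=\{q\in\mathrm{Sol}(C,\phi,\varphi):\varphi(q)\in\mathrm{Sol}(C,\psi)\}.\tag{3}$$

Their main result [17, Theorem 3.1] asserts its strong convergence.

The proof in [17] first bounds the iterates and then separates two cases, handled by the lemmas of Xu [15] and Maingé [7]. It shows that the residuals vanish through a series of further estimates, and it identifies cluster points with a maximal monotone operator. The shortest treatments of such algorithms known to us move the two cases into a lemma on real sequences (Saejung and Yotkaew [10], He and Yang [5]), or appeal to a general theorem on quasinonexpansive mappings (Aoyama and Kohsaka [2]; see also [1]). The route through [5, 10] still requires a bound on the iterates, a recursion of Xu's type, an estimate of the residuals and the proof of the sequence lemma. The route through [2] relies on the proof of the general theorem.

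Our purpose is to replace all of these with one inequality, (14) below. In it, the viscosity step contributes a coercive quadratic function. At the indices where the distance to the solution fails to drop by a prescribed amount, this inequality shows at once that the iterates are bounded and that the residuals vanish. The distance is then small at those indices, and it does not increase at the others.

Several ingredients are known. The alternative "either the distance drops or it is already small" is familiar from subgradient methods [11] and the hybrid steepest descent method [16]. Looking back to the last exceptional index is Maingé's device [7]. The perturbation in Lemma 2.2 is Vuong's [14], in the form used in [17]. The estimates (12) and (13) are those of [17], in the style of [4, 12], and the bound for the cocoercive term is standard (cf. [18]). We prove all that we use, apart from basic Hilbert space facts and Banach's contraction principle.

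The statement in [17] needs two corrections, both of which are already used in its proof. They are described in Remark 3.2, and Examples 3.1 and 3.2 show that neither can be omitted.

## 2. Preliminaries

An operator $F$ is called, on a given set,

- *$\eta$-strongly monotone* if $\langle F(x)-F(y),x-y\rangle\ge\eta\|x-y\|^2$, where $\eta>0$, and *monotone* if this holds with $\eta=0$;
- *$\lambda$-inverse strongly $\varphi$-monotone* if $\langle F(x)-F(y),\varphi(x)-\varphi(y)\rangle\ge\lambda\|F(x)-F(y)\|^2$, where $\lambda>0$ (we omit $\varphi$ when $\varphi=I$);
- *pseudomonotone* if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$.

Following [17], we say that $F:H\to H$ satisfies *condition (P)* if $F(w)=0$ whenever $w^k\rightharpoonup w$ and $\liminf_k\|F(w^k)\|=0$.

The projection $\mathrm{proj}_C$ is nonexpansive, and $\mathrm{proj}_C[a]$ is the only point of $C$ satisfying

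$$\langle a-\mathrm{proj}_C[a],x-\mathrm{proj}_C[a]\rangle\le0,\quad\forall x\in C.\tag{4}$$

**Lemma 2.1** (Minty's lemma; cf. [3]). *Let $F:C\to H$ be continuous and pseudomonotone. A point $w\in C$ lies in $\mathrm{Sol}(C,F)$ if and only if $\langle F(x),x-w\rangle\ge0$ for all $x\in C$. In particular, $\mathrm{Sol}(C,F)$ is closed and convex.*

*Proof.* Necessity follows from pseudomonotonicity. For sufficiency, replace $x$ by $w+t(x-w)$, divide by $t$ and let $t\downarrow0$. □

**Lemma 2.2.** *Let $F$ be Lipschitz on $C$, and suppose that either*

(a) *$F$ is monotone on $C$, or*

(b) *$F:H\to H$ is pseudomonotone, satisfies (P), and is continuous at each point of $C$.*

*Let $w^k\in C$, $\liminf_k t_k>0$ and $\bar w^k=\mathrm{proj}_C[w^k-t_kF(w^k)]$. If $w^k\rightharpoonup w$ and $w^k-\bar w^k\to0$, then $w\in\mathrm{Sol}(C,F)$.*

*Proof.* The point $w$ lies in $C$, and $\{F(w^k)\}$ is bounded. Fix $x\in C$. By (4), for large $k$,

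$$\langle F(w^k),w^k-x\rangle\le\langle F(w^k),w^k-\bar w^k\rangle+t_k^{-1}\langle w^k-\bar w^k,\bar w^k-x\rangle.$$

Hence $\epsilon_k:=\max\{0,\langle F(w^k),w^k-x\rangle\}\to0$. By Lemma 2.1, it suffices to show that $\langle F(x),x-w\rangle\ge0$.

Under (a), this follows from $\langle F(x),x-w^k\rangle\ge\langle F(w^k),x-w^k\rangle\ge-\epsilon_k$.

Under (b), we may assume $\liminf_k\|F(w^k)\|>0$, since otherwise $F(w)=0$ and $w$ is a solution. Then $\tilde x^k:=x+\epsilon_kF(w^k)/\|F(w^k)\|^2\to x$ and $\langle F(w^k),\tilde x^k-w^k\rangle\ge0$. Pseudomonotonicity gives $\langle F(\tilde x^k),\tilde x^k-w^k\rangle\ge0$, and we let $k\to\infty$. □

## 3. Main results

We work under the following assumptions.

- **(A1)** $\varphi:C\to C$ is onto and $\eta$-strongly monotone, $\phi:C\to H$ is $\lambda$-inverse strongly $\varphi$-monotone, and $f:C\to C$ is a $\rho$-contraction with $\rho<\eta$.
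- **(A2)** $\psi:H\to H$ is pseudomonotone on $H$, is $L$-Lipschitz on $C$ with $L>0$, satisfies (P), and, as a map on $H$, is continuous at each point of $C$.
- **(A3)** $\Gamma\ne\emptyset$.

Fix $\nu,\varpi,\sigma\in(0,1)$, $\mu\in(0,2)$, and sequences $\lambda_k,\varsigma_k\in[0,1]$ and $\sigma_k>0$.

**Algorithm 3.1** ([17]). Choose $x^0\in C$. For $k=0,1,2,\dots$, do the following.

*Step 1.* Put

$$z^k=\mathrm{proj}_C[\lambda_kf(x^k)+(1-\lambda_k)(\varphi(x^k)-\sigma_k\phi(x^k))].\tag{5}$$

*Step 2.* Let $t_k$ be the largest of the numbers $\nu,\nu\varpi,\nu\varpi^2,\dots$ for which

$$u^k=\mathrm{proj}_C[z^k-t_k\psi(z^k)]\quad\text{satisfies}\quad t_k\|\psi(u^k)-\psi(z^k)\|\le\sigma\|u^k-z^k\|.\tag{6}$$

Write $\hat u^k=u^k-z^k-t_k\psi(u^k)$. Put $y^k=z^k$ if $u^k=z^k$, and otherwise

$$y^k=\mathrm{proj}_C\Big[z^k+\mu(1-\sigma)\|u^k-z^k\|^2\frac{\hat u^k}{\|\hat u^k\|^2}\Big].\tag{7}$$

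*Step 3.* Determine $x^{k+1}\in C$ from

$$\varphi(x^{k+1})=(1-\varsigma_k)\varphi(x^k)+\varsigma_ky^k.\tag{8}$$

**Remark 3.1.** The algorithm is well defined. The test in (6) is passed by every step size at most $\sigma/L$, so $\min\{\nu,\varpi\sigma/L\}\le t_k\le\nu$. Inequality (12) below shows that $\hat u^k\ne0$ when $u^k\ne z^k$. Finally, $\|\varphi(x)-\varphi(y)\|\ge\eta\|x-y\|$, so $\varphi$ is a bijection of $C$ whose inverse is $1/\eta$-Lipschitz.

**Theorem 3.1.** *Assume (A1)–(A3), and let*

$$\lambda_k\to0,\qquad\sum_k\varsigma_k\lambda_k=\infty,\qquad0<\liminf_k\sigma_k\le\limsup_k\sigma_k<2\lambda.$$

*Then exactly one point $q^*\in\Gamma$ satisfies*

$$\langle f(q^*)-\varphi(q^*),\varphi(q)-\varphi(q^*)\rangle\le0,\quad\forall q\in\Gamma,\tag{9}$$

*and the sequence $\{x^k\}$ of Algorithm 3.1 converges strongly to $q^*$.*

*Proof.* **Change of variable.** Put

$$v^k=\varphi(x^k),\quad B=\phi\circ\varphi^{-1},\quad g=f\circ\varphi^{-1},\quad G=I-g,\quad\kappa=1-\rho/\eta>0.$$

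Then $B$ is $\lambda$-inverse strongly monotone, hence monotone and Lipschitz. The map $g$ is a $(1-\kappa)$-contraction, so $G$ is $\kappa$-strongly monotone and $2$-Lipschitz.

The set $S:=\varphi(\Gamma)=\mathrm{Sol}(C,B)\cap\mathrm{Sol}(C,\psi)$ is closed and convex by Lemma 2.1. Let $p$ be the unique fixed point of the contraction $\mathrm{proj}_S\circ g$. By (4), it is the only point of $S$ with $\langle G(p),w-p\rangle\ge0$ for all $w\in S$. Thus $q^*=\varphi^{-1}(p)$ is the unique solution of (9), and it remains to prove that $a_k:=\|v^k-p\|^2\to0$.

With $s_k=(1-\lambda_k)\sigma_k$, formula (5) becomes

$$z^k=\mathrm{proj}_C[v^k-s_kB(v^k)-\lambda_kG(v^k)].\tag{10}$$

**The descent inequality.** We drop the index $k$ from $v,z,u,\hat u,y,s,t$, and define

$$Q(z)=\kappa\|z-p\|^2+2\langle G(p),z-p\rangle.$$

Applying (4) to (10) with the test point $p$ gives

$$\|z-p\|^2\le\|v-p\|^2-\|v-z\|^2-2s\langle B(v),z-p\rangle-2\lambda_k\langle G(v),z-p\rangle.$$

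Since $\langle B(p),z-p\rangle\ge0$, the two inner products satisfy

$$\begin{aligned}
\langle B(v),z-p\rangle&\ge\lambda\|B(v)-B(p)\|^2-\|B(v)-B(p)\|\,\|v-z\|\ge-\tfrac1{4\lambda}\|v-z\|^2,\\
2\langle G(v),z-p\rangle&\ge2\langle G(p),z-p\rangle+2\kappa\|z-p\|^2-4\|v-z\|\,\|z-p\|\ge Q(z)-\tfrac4\kappa\|v-z\|^2.
\end{aligned}$$

Therefore

$$\|z-p\|^2\le\|v-p\|^2-\Big(1-\frac{\sigma_k}{2\lambda}-\frac{4\lambda_k}{\kappa}\Big)\|v-z\|^2-\lambda_kQ(z).\tag{11}$$

Next, (4) and Lemma 2.1 give

$$\langle z-t\psi(z)-u,u-p\rangle\ge0,\qquad t\langle\psi(z),z-p\rangle\ge0,\qquad t\langle\psi(u),u-p\rangle\ge0.$$

Their sum reads $\langle\hat u,p-u\rangle\ge-t\langle\psi(z),z-u\rangle$. Adding $\langle\hat u,u-z\rangle$ to both sides and using (6), we get

$$\langle\hat u,p-z\rangle\ge\|u-z\|^2-t\langle\psi(z)-\psi(u),z-u\rangle\ge(1-\sigma)\|u-z\|^2.\tag{12}$$

If $u\ne z$, put $h_k=(1-\sigma)\|u-z\|^2/\|\hat u\|$. Then (7) and (12) yield

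$$\|y-p\|^2\le\Big\|z+\mu h_k\frac{\hat u}{\|\hat u\|}-p\Big\|^2\le\|z-p\|^2-\mu(2-\mu)h_k^2.\tag{13}$$

If $u=z$, put $h_k=0$; the inequality between the outer terms of (13) is then trivial.

By (8), $a_{k+1}\le(1-\varsigma_k)a_k+\varsigma_k\|y^k-p\|^2$. Together with (11) and (13), this gives $\delta>0$ and $k_0$ such that, for all $k\ge k_0$,

$$a_{k+1}\le a_k-\varsigma_kD_k,\qquad D_k:=\delta\big(\|v^k-z^k\|^2+h_k^2\big)+\lambda_kQ(z^k).\tag{14}$$

**Convergence.** Fix $\varepsilon>0$ and let $K=\{k\ge k_0:D_k<\varepsilon\lambda_k\}$. For every other $k\ge k_0$ we have $a_{k+1}\le a_k-\varepsilon\varsigma_k\lambda_k$. Since $\sum\varsigma_k\lambda_k=\infty$, the set $K$ is infinite. Also, $a_n\le a_{k+1}$ when $k$ is the last element of $K$ before $n$. Hence

$$\limsup_{n\to\infty}a_n\le\limsup_{k\in K}a_{k+1}.\tag{15}$$

From now on, $k$ runs through $K$. Then

$$0\le\delta\big(\|v^k-z^k\|^2+h_k^2\big)<\lambda_k\big(\varepsilon-Q(z^k)\big).$$

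In particular $Q(z^k)<\varepsilon$, so $\{z^k\}$ is bounded. The right side therefore tends to $0$, whence $v^k-z^k\to0$ and $h_k\to0$. As $\|u^k-z^k\|\le\nu\|\psi(z^k)\|$, the sequences $\{u^k\}$ and $\{\hat u^k\}$ are bounded. Using also (10), we obtain

$$(1-\sigma)\|u^k-z^k\|^2=h_k\|\hat u^k\|\to0,\qquad\big\|z^k-\mathrm{proj}_C[v^k-s_kB(v^k)]\big\|\le\lambda_k\|G(v^k)\|\to0.$$

Apply Lemma 2.2 to $\psi$ along $z^k$ and to $B$ along $v^k$. It shows that every weak cluster point of $\{z^k\}_{k\in K}$ lies in $S$. Consequently $\liminf_{k\in K}\langle G(p),z^k-p\rangle\ge0$, and $Q(z^k)<\varepsilon$ gives

$$\limsup_{k\in K}\|z^k-p\|^2\le\varepsilon/\kappa.$$

By (8) and (13), $\|v^{k+1}-p\|\le\|z^k-p\|+\|v^k-z^k\|$. So (15) yields $\limsup_na_n\le\varepsilon/\kappa$. Since $\varepsilon$ was arbitrary, $a_n\to0$, and $\|x^n-q^*\|\le\sqrt{a_n}/\eta\to0$. □

Taking $\varphi=I$ and $\eta=1$ gives the following.

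**Corollary 3.1.** *Let $f:C\to C$ be a contraction, let $\phi$ be $\lambda$-inverse strongly monotone, and let $\psi$ satisfy (A2). Suppose that $\Gamma_1=\mathrm{Sol}(C,\phi)\cap\mathrm{Sol}(C,\psi)\neq\emptyset$ and that the parameters are as in Theorem 3.1. Then Algorithm 3.1 with $\varphi=I$ converges strongly to the fixed point of $\mathrm{proj}_{\Gamma_1}\circ f$.*

**Remark 3.2.** We compare Theorem 3.1 with [17, Theorem 3.1].

(i) The conditions in [17] include $\sum\lambda_k=\infty$ and $0<\liminf\varsigma_k\le\limsup\varsigma_k<1$, which imply our condition $\sum\varsigma_k\lambda_k=\infty$. We do not need the weak continuity of $\varphi$ or the inequality $\eta<2\lambda$ assumed there.

(ii) Condition (c3) of [17] contains $\nu<\eta$, and estimate (18) there uses $\nu$ as a contraction constant of $f$. What is actually needed is $\rho<\eta$, which we have put in (A1).

(iii) The statement in [17] asks for continuity of $\psi$ only on $C$. Its proof uses continuity on $H$, both in its Lemma 2.1 and in passing to the limit in its formula (48), where $\psi$ is evaluated at points that may lie outside $C$. The last clause of (A2) is the part of this that is needed. It is automatic if $C=H$. It can be dropped if $C$ has interior points: run the proof of Lemma 2.2 for interior $x$, and extend the resulting inequality to $C$ by density.

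The next two examples play no role in the proof. Each satisfies all the hypotheses printed in [17], and in each the conclusion fails.

**Example 3.1** (the condition $\rho<\eta$). Let $C=H=\mathbb R$, $\varphi(x)=x/4$, $f(x)=x/2$ and $\phi=\psi=0$. Take $\lambda=\sigma_k=1$, $\nu=1/8$, $\varsigma_k=1/2$ and $\lambda_k=1/(k+1)$. Then $x^{k+1}=(1+\lambda_k/2)x^k$, which diverges if $x^0\ne0$.

**Example 3.2** (the continuity clause in (A2)). Let $E$ be the complex space $L^2((-\pi,\pi),d\xi/2\pi)$, regarded as a real Hilbert space. Put

$$e_\theta=e^{i\theta\xi},\qquad Ax=-i\xi x,\qquad U_\tau x=e^{i\tau\xi}x.$$

The operator $A$ is skew and injective with norm $\pi$, and $U_\tau$ is unitary with $U_\tau e_\theta=e_{\theta+\tau}$. With $\gamma=1/48$, define

$$c(x)=\inf_{\theta\ge1}\big(\theta^{-2}+\max\{0,\gamma-\langle x,e_\theta\rangle\}\big).$$

This function is $1$-Lipschitz, and $0<c\le\gamma$ by the Riemann–Lebesgue lemma. Moreover, $c(x)\le n^{-2}$ whenever $\langle x,e_\theta\rangle\ge\gamma$ for some $\theta\ge n\ge1$.

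*The data.* Let $H=E\times\mathbb R$, identify $x\in E$ with $(x,0)$, and let $C=\{x\in E:\|x\|\le2\}$. Define

$$\psi(x)=(c(x)Ax,1)\quad(x\in C),\qquad\psi(X)=\frac{X-\mathrm{proj}_C[X]}{\|X-\mathrm{proj}_C[X]\|}\quad(X\notin C).$$

Then $\psi$ is Lipschitz on $C$, and $\mathrm{Sol}(C,\psi)=\{0\}$. Condition (P) holds because $\|\psi\|\ge1$.

The operator $\psi$ is also pseudomonotone on $H$. For two points of $C$ this follows from the monotonicity of $A$, and for two points outside $C$ from that of $I-\mathrm{proj}_C$. For $X\notin C$ and $x\in C$ it follows from $\langle\psi(X),X-x\rangle>0$.

Take $\varphi=I$, $\phi=0$, $f\equiv e_0$, $\lambda=\sigma_k=\mu=1$ and $\varsigma_k=\sigma=1/2$. Choose $\nu\in(0,1)$ with $\nu L\le\sigma$, so that $t_k=\nu$. Then $\Gamma=\{0\}$.

*One iteration.* If $\|x^k\|\le1$, then $z=(1-\lambda_k)x^k+\lambda_ke_0$ has norm at most $1$, and

$$u=z-\nu c(z)Az,\qquad\hat u=-\nu\big(c(z)Az+c(u)Au,\ 1\big).$$

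Inequality (13), which does not use the continuity clause, shows that the point projected in (7) has norm at most $1$. Hence $\|x^{k+1}\|\le1$, and

$$y=z-\beta\big(c(z)Az+c(u)Au\big),\qquad\beta=\frac{\nu\|u-z\|^2}{2\|\hat u\|^2}\le c(z).$$

Put $\tau(z)=\beta(c(z)+c(u))/2$. This is continuous in $z$ and positive for $z\ne0$. From $Au=Az-\nu c(z)A^2z$ and $\|U_\tau z-z+\tau Az\|\le\pi^2\tau^2/2$, we obtain

$$\tau(z)\le c(z),\qquad\|y-z\|\le15\tau(z),\qquad\big\|\tfrac12(z+y)-U_{\tau(z)}z\big\|\le15\tau(z)c(z).\tag{16}$$

*The choice of $\lambda_k$.* Start from $x^0=e_{2000}$ and proceed in stages $n=2000,2001,\dots$. Stage $n$ begins at an iterate $x$ with $\langle x,e_n\rangle\ge1/3$. We compare the iterates with reference points defined below. The errors accumulated in the stage will total at most $15(2n+2)n^{-2}<\gamma$, so by induction each error is at most $\gamma$.

First take $n$ steps with $\lambda_k=2(1-4^{-1/n})\le1/2$. The reference point after $j$ steps is $4^{-j/n}x+(1-4^{-j/n})e_0$, whose inner product with $e_n$ is at least $1/12$. Thus $\langle z^k,e_n\rangle\ge\frac12(\frac1{12}-\gamma)\ge\gamma$, and so $c(z^k)\le n^{-2}$. By (16), each step adds at most $15n^{-2}$ to the error. The last reference point is $b=\frac14x+\frac34e_0$.

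Next take $\lambda_k=0$, so that $z^k=x^k$, until the sum $T$ of the numbers $\tau(x^k)$ over these new steps reaches $n+1$. The reference point is now $U_Tb$, and $\langle U_Tb,e_{n+T}\rangle\ge1/12$. Again $c(x^k)\le n^{-2}$, and each step adds at most $15\tau(x^k)n^{-2}$ to the error.

This phase ends. Otherwise $\sum\tau(x^k)<\infty$, and by (16) the iterates converge to a point of norm at least $1/12-\gamma$. Then $\tau(x^k)$ has a positive limit, a contradiction.

At the end of the phase, $n+1\le T\le n+1+n^{-2}$, which confirms the bound on the total error. The current iterate $x'$ satisfies

$$\langle x',e_{n+1}\rangle\ge\langle U_{n+1}b,e_{n+1}\rangle-\gamma-\pi n^{-2}=\langle b,e_0\rangle-\gamma-\pi n^{-2}\ge\tfrac13,$$

because $\langle b,e_0\rangle\ge1/2$. So stage $n+1$ can begin.

The resulting sequence has $\lambda_k\to0$ and $\sum\lambda_k=\sum_n2n(1-4^{-1/n})=\infty$. Yet $\|x^k\|\ge1/3$ at the start of every stage, so $\{x^k\}$ does not converge strongly to the only point of $\Gamma$.

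## 4. Conclusion

Under (A1)–(A3) and the parameter conditions of Theorem 3.1, strong convergence of the algorithm of Yu, Chen and Zhu follows from the descent inequality (14) and one lemma on weak limits. Boundedness and vanishing residuals are needed only at the indices where descent is slow, and there (14) supplies both. The two hypotheses that we have made explicit are used in the original proof, and the theorem fails without either of them.

## REFERENCES

[1] K. Aoyama, *Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space*, arXiv:1709.08901.

[2] K. Aoyama and F. Kohsaka, *Viscosity approximation process for a sequence of quasinonexpansive mappings*, Fixed Point Theory Appl., **2014**(2014), Art. No. 17.

[3] R.W. Cottle and J.C. Yao, *Pseudo-monotone complementarity problems in Hilbert space*, J. Optim. Theory Appl., **75**(1992), 281–295.

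[4] B.S. He, *A class of projection and contraction methods for monotone variational inequalities*, Appl. Math. Optim., **35**(1997), 69–76.

[5] S. He and C. Yang, *Solving the variational inequality problem defined on intersection of finite level sets*, Abstr. Appl. Anal., **2013**(2013), Art. ID 942315.

[6] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekon. Mat. Metody, **12**(1976), 747–756.

[7] P.E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16**(2008), 899–912.

[8] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241**(2000), 46–55.

[9] M.A. Noor, *General variational inequalities*, Appl. Math. Lett., **1**(1988), 119–121.

[10] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75**(2012), 742–750.

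[11] N.Z. Shor, Minimization Methods for Non-Differentiable Functions, Springer, Berlin, 1985.

[12] M.V. Solodov and P. Tseng, *Modified projection-type methods for monotone variational inequalities*, SIAM J. Control Optim., **34**(1996), 1814–1830.

[13] G. Stampacchia, *Formes bilinéaires coercitives sur les ensembles convexes*, C. R. Acad. Sci. Paris, **258**(1964), 4413–4416.

[14] P.T. Vuong, *On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities*, J. Optim. Theory Appl., **176**(2018), 399–409.

[15] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66**(2002), 240–256.

[16] I. Yamada and N. Ogura, *Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings*, Numer. Funct. Anal. Optim., **25**(2004), 619–655.

[17] Y. Yu, K. Chen and Z. Zhu, *Convergence results of self-adaptive projection algorithms for variational inequalities in Hilbert spaces*.

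[18] D.L. Zhu and P. Marcotte, *Co-coercivity and its role in the convergence of iterative schemes for solving variational inequalities*, SIAM J. Optim., **6**(1996), 714–726.
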